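# The Cost of Differentially Private Matrix Masking: Random Plane Rotations Are Optimal up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix masking with noise addition multiplies an $n\times d$ data matrix by a secret orthogonal matrix and adds Gaussian noise of variance $\sigma^2$. The usual uniformly distributed (Haar) mask takes order $n^2$ operations to apply to a column. We determine, up to logarithmic factors, how cheap the mask can be when its cost is the size of a linear circuit. Let $\xi_a$ be the singular values of the centered data. A product of about $n+\sum_a\min(\xi_a^2/\sigma^2,n)$ random plane rotations gives a release close to the Haar release in total variation, and no mask that is cheaper by more than logarithmic factors does so. Now suppose that records have norm at most $R$, that $d\le n/2$, $\varepsilon\le1$ and $\delta\le1/50$, and that $s=R^2/\sigma^2$ lies between a large constant and a small multiple of $\varepsilon\sqrt{n/\log(1/\delta)}$. Then the least cost of an $(\varepsilon,\delta)$-differentially private mask is $n\min(d,s)$ up to logarithmic factors. In the same range, as $s\to\infty$ and $\delta\to0$, the least entropy of such a mask is asymptotic to $(nd/2)\log(1+s/d)$.

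## 1 Introduction

Medical and social studies depend on records that participants may be unwilling to hand to any single party. Differential privacy (Dwork et al., 2006) quantifies the protection that a release offers. Its local version needs no trusted curator, but it requires so much noise in each record that real effects can be lost.

Matrix masking is a way to reduce this noise. Multiplying the data by a secret orthogonal matrix that fixes the vector of ones mixes the records and preserves their first two sample moments (Ting et al., 2008). The multiplication can be carried out during collection (Wu et al., 2017; Ding et al., 2020). Ding et al. (2022) proved that a Haar mask lowers the noise needed for differential privacy, and Nghiem, Ding and Wu (2024) developed logistic regression for the resulting TM²+Noise data.

The samples for which this approach is most useful are also those for which the mask is hardest to apply. Nghiem, Ding and Wu consider up to $n=10^6$ records, where a Haar mask has $10^{12}$ entries. Ding et al. (2022) suggest block-diagonal masks to save computation, but these hide a record only within its own block. Can a cheap mask protect the data as well as a Haar mask? If there is a limit, what sets it?

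A natural candidate is Kac's walk, a product of random plane rotations (Kac, 1956). It randomizes one vector in order $n\log n$ steps (Pillai and Smith, 2017) and gives fast dimension reduction (Jain et al., 2022). The whole matrix approaches Haar measure in Wasserstein distance in $O(n^2\log n)$ steps (Oliveira, 2009). Closest to our question, Pillai, Smith and Vaikuntanathan (2026) study senses in which much shorter walks resemble a Haar matrix. Mixing of a given number of nearly noiseless columns belongs to that line of work, and we claim no priority for that special case. In the privacy literature, Lev et al. (2026) use fast transforms to accelerate a different mechanism based on Gaussian sketches.

In this paper, we show that for every data matrix the cost of imitating the Haar release is

$$n+\sum_a\min(\xi_a^2/\sigma^2,\,n)$$

up to logarithmic factors, where the $\xi_a$ are the singular values of the centered data. Kac's walk attains this cost, and the lower bound holds for all linear circuits. The cost can be far below $n^2$ for data of full rank, in which case the release has mixed although the mask has not. We then show that, for bounded records in the range stated in Theorem 3.4, asking only for differential privacy saves at most logarithmic factors over imitating the Haar release on all data sets. We also find, to first order, how much secret randomness a private mask needs in that range.

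## 2 Notations and setup of the masking scheme

The raw data form an $n\times d$ matrix $X$ with one row per individual, and $n\ge4$. In a regression study the columns include the response. A *mask* is a random $n\times n$ orthogonal matrix $M$ with $M\mathbf 1=\mathbf 1$. The release is

$$Y=MX+\sigma U, \tag{1}$$

where $\sigma>0$, the entries of $U$ are independent $N(0,1)$ variables, and $M$, $U$ and $X$ are independent. The law of $M$ is public and its value is secret.

Put $m=n-1$. Fix a product $Q$ of $n-1$ plane rotations that sends $n^{-1/2}\mathbf 1$ to the first coordinate vector. The *Haar mask* is $Q^\top\mathrm{diag}(1,H)Q$, with $H$ uniform on $O(m)$. Its law does not depend on the choice of $Q$.

**Cost.** A linear circuit has $n$ input nodes. Each further node is a real linear combination of two earlier nodes, and $n$ nodes are designated as outputs. A mask has *cost at most $S$* if, almost surely, $z\mapsto Mz$ is computed by a circuit with at most $S$ nodes, inputs included. Both the wiring and the coefficients may be random. A plane rotation uses two nodes, and every mask has cost between $n$ and $2n^2$. This measures the work per column for a party that applies the mask as a linear map without inspecting the data.

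**Effective size.** If $\xi_1,\xi_2,\dots$ are the nonzero singular values of the column-centered data, define

$$\mathcal N=\sum_a\min(\xi_a^2/\sigma^2,\ m). \tag{2}$$

**Privacy.** For privacy statements, rows have Euclidean norm at most $R$, and two data sets are neighbors if they differ in one row. A mask is $(\varepsilon,\delta)$-DP if

$$\Pr\nolimits_X(Y\in\mathcal S)\le e^\varepsilon\Pr\nolimits_{X'}(Y\in\mathcal S)+\delta$$

for all neighbors $X,X'$ and all measurable $\mathcal S$. We write

$$s=\frac{R^2}{\sigma^2},\qquad \kappa=\frac d2\log\Big(1+\frac sd\Big).$$

Thus $\kappa$ is the Gaussian channel capacity of one record. For bounded rows, $\mathcal N\le n\min(d,s)$. Concavity of the logarithm gives $\kappa\ge\min(d,s)/3$ and $\frac12\log(1+s)\le\kappa\le s/2$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, $I$ for mutual information and $\mathrm{Ent}(M)$ for Shannon entropy. Logarithms are natural.

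## 3 Methodology

### 3.1 A mask built from random plane rotations

At each step $t=1,\dots,T$, independently choose a uniform pair of the $m$ coordinates and a uniform angle. Let $G_t$ be the rotation of that plane through that angle. Let $P=\mathrm{diag}(\pm1,1,\dots,1)$, with an independent fair sign. The *Kac mask* is

$$M_T=Q^\top\mathrm{diag}(1,\ G_T\cdots G_1P)\,Q. \tag{3}$$

It has cost at most $2T+5n$.

**Theorem 3.1.** *Let $X$ be any data matrix, let $0<\eta\le1/2$, and put $L=\log\{n(1+\|X\|_F/\sigma)/\eta\}$. If*

$$T\ge C\,(n+\mathcal N)\,L^3,$$

*then the releases under the Kac mask and the Haar mask are within total variation distance $\eta$. This remains true if the sequence of planes is published with the release, the comparison being with a Haar release and an independent sequence of planes.*

The proof is in Appendix A.2. As an example, take $X$ to be the $n\times n$ identity and $\sigma^2=n^{-1/2}$. About $n^{3/2}$ rotations suffice. The mask then has far fewer parameters than the orthogonal group, and its law is singular with respect to Haar measure. The conclusion therefore depends on using the noise and the rotations together.

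The proof follows the relative entropy of the release. One rotation removes the entropy that lies along one circle. We show that this amount is large when the Fisher information along the circle is large, provided the density has little mass at high angular frequencies. Gaussian noise suppresses the high frequencies due to small singular values. To handle large singular values, we smooth by Brownian motion on the rotation group at a sequence of scales and bound the entropy at each scale by that at the next coarser one.

### 3.2 Optimality for every data matrix

**Theorem 3.2.** *Let $X$ be any data matrix. If a mask has cost at most $c\,\mathcal N/\log n$, then its release is at total variation distance at least $1-2e^{-c\mathcal N}$ from the Haar release.*

The proof is in Appendix A.3. The law of the mask may be designed with knowledge of $X$. Since every mask has cost at least $n$, the two theorems show that the least cost of coming within distance $1/4$ of the Haar release lies between

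$$c\,\frac{n+\mathcal N}{\log n}\qquad\text{and}\qquad C\,(n+\mathcal N)\log^3\{n(1+\|X\|_F/\sigma)\}.$$

### 3.3 The cost of differential privacy

A mask could be private without resembling a Haar mask, so privacy needs its own lower bound. We first locate the relevant range of noise.

**Proposition 3.1.** *There is an absolute constant $c_0>0$ such that the Haar mask is $(\varepsilon,\delta/2)$-DP whenever*

$$0<\varepsilon\le1,\qquad 0<\delta\le\tfrac1{50},\qquad d\le\tfrac n2,\qquad 1\le s\le c_0\,\varepsilon\sqrt{n/\log(1/\delta)}. \tag{4}$$

This auxiliary result is a noncentral chi-square calculation, given in Appendix A.1. Pierquin et al. (2026) analyze related noncentral Wishart laws in the context of synthetic data.

For fixed $\varepsilon\le1$ and $\delta\le1/50$, the order $\sqrt n$ in (4) cannot be increased. Suppose a mask preserves a fixed block of $b$ rows. Compare the zero data set with one that has a single entry $R$ in that block. The squared norm of that column within the block, divided by $\sigma^2$, has law $\chi_b^2$ or $\chi^2_b(s)$. When $s\ge C\sqrt b$, Chebyshev's inequality gives a test with both error probabilities at most $1/10$, which violates privacy. So no mask is private for $s\ge C\sqrt n$. For large $s$, a block-diagonal mask needs blocks of size at least $cs^2$, and applying these as dense matrices takes at least order $ns^2$ operations.

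The next result applies to all masks. Put $\lambda_d=(\pi d)^{-1/d}e^{-1/(3d^2)}$, so that $1/5\le\lambda_d\le1$ and $\lambda_d\to1$.

**Theorem 3.3.** *For any $n,d,s$, an $(\varepsilon,\delta)$-DP mask $M$ of cost at most $S$ satisfies*

$$\min\big\{\mathrm{Ent}(M),\ CS\log(n(1+s))\big\}\ \ge\ n\Big\{\frac d2\log\Big(1+\frac{\lambda_ds}{d}\Big)-\varepsilon-3-3\delta\kappa\Big\}.$$

The proof, in Appendix A.4, adapts Shannon's (1949) lower bound on the length of a secret key. It does not use the constraint $M\mathbf 1=\mathbf 1$. These results lead to the following characterization.

**Theorem 3.4.** *Assume (4).*

*(a) The Kac mask is $(\varepsilon,\delta)$-DP for $T\ge Cn\min(d,s)\log^3(n/\delta)$, even if its planes are public.*

*(b) If $\kappa\ge100$, every $(\varepsilon,\delta)$-DP mask has cost at least $c\,n\min(d,s)/\log n$.*

*(c) Along any sequence of parameters satisfying (4) with $s\to\infty$ and $\delta\to0$, the infimum of $\mathrm{Ent}(M)$ over $(\varepsilon,\delta)$-DP masks is*

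$$(1+o(1))\,\frac{nd}{2}\log\Big(1+\frac{s}{d}\Big).$$

The proof is in Appendix A.5. For fixed $\varepsilon$ and $\delta$, the smallest order of noise corresponds to $s\asymp\sqrt n$. At that level the optimal cost is nearly linear in $n$ for fixed $d$, and it is $n^{3/2}$ up to logarithms for $\sqrt n\le d\le n/2$. Dense blocks cost order $n^2$ in both cases. Part (b) also excludes every transform of nearly linear cost once $\min(d,s)$ grows like a power of $n$.

## 4 Consequences for logistic regression

Total variation distance cannot increase when a statistic is computed. Under Theorem 3.1, replacing the Haar mask by the Kac mask therefore changes any coverage or rejection probability by at most $\eta$. This includes procedures that use individual masked rows, such as the sandwich intervals of Nghiem, Ding and Wu (2024).

Their corrected least squares estimator $\hat\beta_1^{(c)}$ is a function of $\mathbf 1^\top Y/n$ and $Y^\top Y/n-\sigma^2\mathrm{Id}$. Let $\hat\beta_1$ be the same function of the raw moments, which is the estimator of Haggstrom (1983).

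**Corollary 4.1.** *Fix $d$, $R$ and $0<\varepsilon\le1$. Let the records be independent and identically distributed, with norm at most $R$ and nonsingular covariance matrix. For large $n$, a Kac mask of cost $O(n\log^3n)$ and a suitable $\sigma\asymp(\log n/n)^{1/4}$ give an $(\varepsilon,n^{-2})$-DP release for which*

$$\hat\beta_1^{(c)}-\hat\beta_1=O_p\big(n^{-3/4}(\log n)^{1/4}\big).$$

*Proof.* Take $s$ at the upper end of (4) and apply Theorem 3.4(a). Write $Y=M(X+\sigma U')$, where $U'=M^\top U$ is standard Gaussian and independent of $X$. The corrected moments differ from the raw moments by $O_p(\sigma/\sqrt n)$. The estimator is a smooth function of the moments near their population values, which gives the rate. ∎

The corollary compares the private estimator with its raw-data counterpart. Whether that counterpart is consistent for the logistic slope still depends on the covariate model.

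## 5 Conclusion

Up to logarithmic factors, the cost of imitating a Haar mask is $n$ plus the effective size (2), and random plane rotations attain it. For bounded records in the range of Theorem 3.4, privacy costs about $\min(d,R^2/\sigma^2)$ operations per record and column. The entropy it requires per record is asymptotically the capacity of the noise channel.

Several questions remain. The cost bounds differ by a fourth power of a logarithm. The mask attaining the entropy in Theorem 3.4(c) comes from a random coding argument and is not claimed to be cheap. Our privacy statements concern the final release, so the views of the parties in a collection protocol need separate analysis. Finally, the lower bounds allow an adversary unlimited computation, and cheaper masks may suffice against efficient adversaries.

## A Appendix

We rescale so that $\sigma=1$ throughout. Bounded rows then have norm at most $\sqrt s$.

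### A.1 Proof of Proposition 3.1

Let the neighbors differ in their first row. We may replace $Q$ by any orthogonal matrix with first row $n^{-1/2}\mathbf 1^\top$. Choose its second row proportional to $(1,0,\dots,0)-\mathbf 1^\top/n$. The remaining rows then have first coordinate zero, and we can choose the first $n-2-d$ of them to annihilate both data matrices.

Thus $QX$ consists of the row $\sqrt n\,\bar x$, a row $w$ with $\|w\|\le2\sqrt s$, then $n-2-d$ zero rows, and finally $d$ rows common to both data sets. Put $r=n-1-d\ge n/4$. The Haar mask absorbs an independent Haar rotation of the $r$ rows formed by $w$ and the zero rows. The release is therefore a randomized function, the same for both data sets, of the independent pair

$$\sqrt n\,\bar x+u,\qquad Z=vw+U_0.$$

Here $v$ is uniform on the unit sphere of $\mathbb R^r$, and $u$ and $U_0$ are standard Gaussian.

For $b=a^2/(2r)$, the even moments of $v_1$ give

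$$Ee^{av_1}=\sum_{j\ge0}\frac{b^j}{j!}\prod_{i=0}^{j-1}(1+2i/r)^{-1}.$$

The product lies between $e^{-j(j-1)/r}$ and $1$. Jensen's inequality for a Poisson variable of mean $b$ yields

$$b-b^2/r\le\log Ee^{av_1}\le b. \tag{5}$$

Let $\Lambda_w$ be the likelihood ratio of $Z$ against pure noise. Then $\Lambda_0=1$. For $w\ne0$, put $z=Zw^\top/\|w\|$. By (5),

$$|\log\Lambda_w|\le2s\,\Big|\frac{\|z\|^2}r-1\Big|+\frac{4s^2\|z\|^4}{r^3}.$$

The same bound holds for the neighbor's row $w'$ and the corresponding $z'$.

Put $t=\log(1/\delta)$. By (4), $t\le n$ and $s\le n$. Under either data set, and given $v$, each of $z,z'$ is a standard Gaussian vector plus a shift of norm at most $2\sqrt s$. With probability at least $1-\delta/4$, both squared norms are within $C(\sqrt{nt}+s)$ of $r$. On that event the privacy loss from $Z$ is at most $C(s\sqrt{t/n}+s^2/n)$.

The mean row shifts by at most $2\sqrt{s/n}$. Its privacy loss is at most $C(\sqrt{st/n}+s/n)$ with probability at least $1-\delta/4$. Since $s\ge1$, a small enough $c_0$ makes the total loss at most $\varepsilon$ with probability at least $1-\delta/2$. This implies $(\varepsilon,\delta/2)$-DP. ∎

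### A.2 Proof of Theorem 3.1

The first row of $QY$ has the same law under both masks and is independent of the other rows. Condition on $P$, and let $x_0\in\mathbb R^{m\times d}$ be $P$ times the last $m$ rows of $QX$. Its nonzero singular values are the $\xi_a$. Write $v_a$ for the corresponding left singular vectors and $\chi=\|x_0\|_F\le\|X\|_F$.

A uniform element of $SO(m)$ times $P$ is uniform on $O(m)$. It therefore suffices to compare $G_T\cdots G_1x_0+U$ with $gx_0+U$ for $g$ uniform on $SO(m)$.

**Entropy and Fisher information.** For a pair $\alpha=\{i<j\}$, let $E_\alpha$ be the skew matrix with entries $1$ at $(i,j)$ and $-1$ at $(j,i)$. These matrices are an orthonormal basis of $\mathfrak{so}(m)$ for the inner product $\frac12\mathrm{tr}(A^\top B)$. Put $G_\alpha(\theta)=\exp(\theta E_\alpha)$.

For a density $p$ on $\mathbb R^{m\times d}$, write $(gp)(y)=p(g^{-1}y)$ and define

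$$\partial_\alpha p=\frac{d}{d\theta}G_\alpha(\theta)p\Big|_{\theta=0},\qquad \Pi_\alpha p=\int_0^{2\pi}G_\alpha(\theta)p\,\frac{d\theta}{2\pi},\qquad \mathcal I_\alpha(p)=\int\frac{(\partial_\alpha p)^2}{p}.$$

Set $\mathcal I=\sum_\alpha\mathcal I_\alpha$. Let $h_\tau$ be Brownian motion on $SO(m)$, started at the identity and solving $dh=h\circ db$ for a standard Brownian motion $b$ in $\mathfrak{so}(m)$. Put $\mathcal H_\tau p=E[h_\tau p]$. The law of $h_\tau$ is invariant under conjugation, so $\mathcal H_\tau$ commutes with every rotation and with every $\Pi_\alpha$.

Let $\varphi_x$ be the standard Gaussian density centered at $x$. Every density below is a mixture of the $\varphi_{gx_0}$. These mixtures are smooth and positive with Gaussian tails, which justifies the differentiations and integrations by parts. They all have the same average $\bar p$ over $SO(m)$, which is the target density. Put $D(p)=\mathrm{KL}(p\,\|\,\bar p)$. Convexity gives $D(p)\le2\chi^2$. We use three facts:

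$$D(p)-D(\Pi_\alpha p)=\mathrm{KL}(p\,\|\,\Pi_\alpha p), \tag{6}$$

$$D(p)-D(\mathcal H_\tau p)\le\frac\tau2\,\mathcal I(p), \tag{7}$$

$$D(p)\le\frac{\mathcal I(p)}{m-2}. \tag{8}$$

Identity (6) holds because $\log(\Pi_\alpha p/\bar p)$ is invariant under $G_\alpha(\theta)$. For (7), the derivative of $D(\mathcal H_\tau p)$ is $-\frac12\mathcal I(\mathcal H_\tau p)$. Also $\mathcal I(\mathcal H_\tau p)\le\mathcal I(p)$, since $\mathcal I$ is convex and rotation invariant.

For (8), the Ricci curvature of $SO(m)$ in our metric is $(m-2)/2$. The Bakry–Émery inequality (Bakry and Émery, 1985; see Anderson et al., 2010) then states that, for smooth positive $f$ and Haar probability measure,

$$\int f\log\frac{f}{\int f}\le\frac1{m-2}\int\frac{|\nabla f|^2}{f}. \tag{9}$$

Apply this to $g\mapsto p(g^{-1}y)$ and integrate over $y$.

**Flat rotations.** Let $\ell\ge L$ be a constant multiple of $L$, to be chosen at the end. Call $g$ *flat* if $\|gv_a\|_\infty^2\le10\ell/m$ for every $a$. The first lemma uses the proportional coupling of Pillai and Smith (2017).

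**Lemma 1.** *For $t\ge t_0=\lceil12m\ell\rceil$, the matrix $G_t\cdots G_1$ is flat with probability at least $1-e^{-\ell}$.*

*Proof.* Run one copy $v$ of the walk on the sphere from $v_a$, and another copy $w$ from the uniform law. Use the same planes. Couple the angles so that the two updated coordinate pairs point in the same uniform direction $(\cos\phi,\sin\phi)$.

Put $\Delta_i=v_i^2-w_i^2$. A step replaces $(\Delta_i,\Delta_j)$ by $(\Delta_i+\Delta_j)(\cos^2\phi,\sin^2\phi)$. The expected change in $\|\Delta\|^2$, given the plane, is

$$-\tfrac14(\Delta_i^2+\Delta_j^2)+\tfrac32\Delta_i\Delta_j.$$

Averaging over planes and using $\sum_i\Delta_i=0$ gives $E\|\Delta\|^2\le2e^{-t/(2m)}$ at time $t$. Hence $\|\Delta\|_\infty>1/m$ has probability at most $2m^2e^{-6\ell}$.

By (5), $\|w\|_\infty^2>9\ell/m$ has probability at most $2me^{-9\ell/2}$. There are at most $m$ singular vectors and $\ell\ge\log m\ge1$, so a union bound completes the proof. ∎

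**Smoothness along a circle.** For $0<\tau\le1/m$, put

$$\omega_\tau^2=C_1\,\ell\,\frac{m+\mathcal N}{m^2\tau},$$

where $C_1$ is a sufficiently large absolute constant. In particular $\omega_\tau^2\ge C_1$.

**Lemma 2.** *Let $g$ be flat, let $0<\tau\le1/m$, and put $q=\mathcal H_\tau\varphi_{gx_0}$. For every $\alpha$:*

*(i) $\|\partial_\alpha^jq\|_1\le2\,j!\,\omega_\tau^j$ for all $j\ge0$.*

*(ii) Under $q$, the score $\partial_\alpha q/q$ is a conditional expectation of a centered Gaussian variable with variance at most $\omega_\tau^2$.*

*For arbitrary $g$, statement (ii) holds with $\chi^2$ in place of $\omega_\tau^2$.*

*Proof.* Put $x=gx_0$. The score of $\varphi_x$ is $\langle E_\alpha x,U\rangle$, and $\mathcal H_\tau$ is a Markov kernel that commutes with rotations. This proves the last assertion.

Now let $g$ be flat. We represent the family $G_\alpha(\theta)q$ as a fixed Markov kernel applied to a Gaussian location family.

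Let $V$ have as columns the $k$ vectors $gv_a$ with $\xi_a^2>m$, and put $x'=x-VV^\top x$. Then $\mathcal N=km+\|x'\|_F^2$ and $\|x'\|_{\rm op}^2\le m$. Flatness gives

$$\|E_\alpha V\|_F^2\le\frac{20\ell k}{m},\qquad \|E_\alpha x'\|_F^2\le\frac{20\ell\|x'\|_F^2}{m}. \tag{10}$$

We first construct a small skew matrix $A(\theta)$ with $e^{A(\theta)}V=G_\alpha(\theta)V$. If $k=0$, take $A=0$. Otherwise, for complex $\theta$ with $|\theta|\le c$, set

$$F=\tfrac12\{G_\alpha(\theta)V-V\},\qquad B=V+F,\qquad B^+=(B^\top B)^{-1}B^\top.$$

Transposes are taken without complex conjugation. For small $c$, the matrices $B$ and $B^+$ have bounded operator norm. Since $G_\alpha(\theta)^\top G_\alpha(\theta)=\mathrm{Id}$, we have $B^\top F+F^\top B=0$. Consequently

$$\Gamma=FB^+-(FB^+)^\top-(B^+)^\top(B^\top F)B^+$$

is skew and satisfies $\Gamma B=F$. Equivalently,

$$(\mathrm{Id}-\Gamma)G_\alpha(\theta)V=(\mathrm{Id}+\Gamma)V.$$

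For small $c$ we also have $\|\Gamma\|_{\rm op}\le1/2$. Define $A=2\sum_{j\ge0}\Gamma^{2j+1}/(2j+1)$, so that $e^A=(\mathrm{Id}-\Gamma)^{-1}(\mathrm{Id}+\Gamma)$. Then $A$ is skew, holomorphic in $\theta$, real for real $\theta$, and

$$e^{A}V=G_\alpha(\theta)V,\qquad \|A\|_F\le C|\theta|\,\|E_\alpha V\|_F.$$

Next put $w(\theta)=e^{-A}G_\alpha(\theta)x-x$. The part of $x$ in the span of $V$ cancels, so

$$w=e^{-A}\{G_\alpha(\theta)-\mathrm{Id}\}x'+(e^{-A}-\mathrm{Id})x',\qquad \|w\|_F\le C|\theta|\,\|E_\alpha x'\|_F+C\sqrt m\,\|A\|_F.$$

Let $\mu(\theta)=(A(\theta)/\sqrt\tau,\ w(\theta))$. Then $\mu(0)=0$. By (10) and $m\le1/\tau$,

$$\|\mu(\theta)\|^2\le C|\theta|^2\,\frac{\ell\,\mathcal N}{m^2\tau}.$$

For large $C_1$, the curve $\mu$ is therefore holomorphic with $\|\mu\|\le1$ on the disc $|\theta|\le1/\omega_\tau$.

For real $\theta$, rotation invariance of $U$ shows that $G_\alpha(\theta)q$ is the law of

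$$h_\tau e^{A(\theta)}\{x+w(\theta)+U\}. \tag{11}$$

The process $h_te^{tA/\tau}$ solves the same stochastic equation as $h_t$, driven by

$$\int_0^te^{-uA/\tau}\,db_u\,e^{uA/\tau}+\frac{tA}{\tau}.$$

Conjugation is an isometry, so this driver is a standard Brownian motion with drift $A/\tau$. Its value at time $\tau$ is $N(A,\tau\,\mathrm{Id})$. Given that value, its path is a Brownian bridge whose law does not depend on $A$. Thus a Markov kernel that does not depend on $A$ turns $N(A/\sqrt\tau,\mathrm{Id})$ into the law of $h_\tau e^A$. By (11), there is a single kernel $\mathsf K$ such that

$$G_\alpha(\theta)q=\mathsf K\,N(\mu(\theta),\mathrm{Id})\qquad\text{for real }|\theta|\le1/\omega_\tau.$$

The Gaussian density with mean $\mu$ extends holomorphically to complex $\mu$, and its $L^1$ norm is $\exp(\|\mathrm{Im}\,\mu\|^2/2)\le2$. Since $\mathsf K$ contracts total variation, Cauchy's estimate gives (i). Differentiating at zero shows that the score is a conditional expectation of $\langle\mu'(0),Z\rangle$ for a standard Gaussian $Z$. Cauchy's estimate gives $\|\mu'(0)\|\le\omega_\tau$, which proves (ii). ∎

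**Entropy removed by one rotation.** The next inequality runs in the direction opposite to a logarithmic Sobolev inequality.

**Lemma 3.** *Let $p=\int\mathcal H_\tau\varphi_{gx_0}\,\nu(dg)$, where $0<\tau\le1/m$ and $\nu$ gives probability $\beta$ to non-flat rotations. Put $K=\lceil6\ell\omega_\tau\rceil$. For every $\alpha$,*

$$\mathcal I_\alpha(p)\le CK^2\,\mathrm{KL}(p\,\|\,\Pi_\alpha p)+C(K^3+\chi^2)(e^{-\ell}+\beta).$$

*Proof.* Write $p^\circ=\Pi_\alpha p$, $f=p/p^\circ-1$, $\dot f=\partial_\alpha p/p^\circ$ and $u=\partial_\alpha p/p$.

*Large scores.* On $\{|u|>K\}$ we have $u^2\le2(u^2-K^2/2)_+$, and the right side is convex in $u$. The score of a mixture is a conditional expectation of the component scores. Jensen's inequality, Lemma 2 and a Gaussian tail bound give

$$\int_{|u|>K}u^2p\le CK^2e^{-\ell}+2\beta\chi^2. \tag{12}$$

*Bounded scores.* Let $\Phi(z)=z^2/(1+|z|)$. This function is even, convex and $1$-Lipschitz, and $\Phi(az)\le a^2\Phi(z)$ for $a\ge1$. Taylor's formula gives $\Phi(f)\le2\{(1+f)\log(1+f)-f\}$, so

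$$\int\Phi(f)\,p^\circ\le2\,\mathrm{KL}(p\,\|\,p^\circ). \tag{13}$$

On $\{|u|\le K\}$ we have $|\dot f|\le K(1+f)$. If $f\ge-1/2$, then

$$\frac{\dot f^2}{1+f}\le\min(2\dot f^2,K|\dot f|)\le4K^2\Phi(\dot f/K).$$

If $f<-1/2$, then $\dot f^2/(1+f)\le K^2/2\le3K^2\Phi(f)$. Therefore

$$\int_{|u|\le K}u^2p\le4K^2\int\{\Phi(\dot f/K)+\Phi(f)\}\,p^\circ. \tag{14}$$

*Low frequencies.* Let $\psi$ be the de la Vallée Poussin kernel whose Fourier coefficients lie in $[0,1]$, equal $1$ for $|j|\le K$, and vanish for $|j|\ge2K$. With normalized measure on the circle, $\|\psi\|_1\le3$, and Bernstein's inequality gives $\|\psi'\|_1\le6K$. Put $\mathcal Vp=\int\psi(\theta)G_\alpha(\theta)p\,d\theta/2\pi$. Integration by parts yields

$$\frac{\mathcal V\partial_\alpha p}{p^\circ}=-\int\psi'(\theta)\,G_\alpha(\theta)f\,\frac{d\theta}{2\pi}.$$

By Jensen's inequality, the invariance of $p^\circ$ and the Lipschitz property of $\Phi$,

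$$\int\Phi(\dot f/K)\,p^\circ\le36\int\Phi(f)\,p^\circ+\frac1K\|(1-\mathcal V)\partial_\alpha p\|_1. \tag{15}$$

*High frequencies.* For a flat component $q$, let $\hat q_j$ be the Fourier coefficients of the $L^1$-valued function $\theta\mapsto G_\alpha(\theta)q$. Lemma 2(i) gives $\|\hat q_j\|_1\le2\,a!\,(\omega_\tau/|j|)^a$ for every integer $a\ge0$. Taking $a=\lfloor|j|/(e\omega_\tau)\rfloor$ bounds this by $6e^{-|j|/(e\omega_\tau)}$. Hence

$$\|(1-\mathcal V)\partial_\alpha q\|_1\le\sum_{|j|>K}6|j|\,e^{-|j|/(e\omega_\tau)}\le C\omega_\tau^2e^{-\ell}.$$

For any other component, this norm is at most $4\|\partial_\alpha q\|_1\le4\chi$. Averaging over components gives

$$\|(1-\mathcal V)\partial_\alpha p\|_1\le CK^2e^{-\ell}+4\beta\chi.$$

Combining this with (12)–(15) proves the lemma. ∎

**Completion of the proof.** Given the planes $\alpha_1,\dots,\alpha_t$, the density after $t$ steps is $p_t=\Pi_{\alpha_t}\cdots\Pi_{\alpha_1}\varphi_{x_0}$. Set

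$$J=\lceil3L\rceil,\qquad \tau_j=2^{-j}/m,\qquad D_j(t)=E\,D(\mathcal H_{\tau_j}p_t)\quad(0\le j\le J),$$

where the expectation is over the planes. Put $D_{-1}=0$. By (7) for $j\ge1$ and (8) for $j=0$,

$$D_j(t)-D_{j-1}(t)\le3\tau_j\,E\,\mathcal I(\mathcal H_{\tau_j}p_t).$$

The next plane is uniform and independent of the past. By (6),

$$D_j(t)-D_j(t+1)=\binom m2^{-1}\sum_\alpha E\,\mathrm{KL}(\mathcal H_{\tau_j}p_t\,\|\,\Pi_\alpha\mathcal H_{\tau_j}p_t)\ge0.$$

Let $K_j=\lceil6\ell\omega_{\tau_j}\rceil$. At every scale, $m^2\tau_jK_j^2\le C(m+\mathcal N)\ell^3$. For $t\ge t_0$, apply Lemma 3 conditionally on the planes. Lemma 1 gives $E\beta\le e^{-\ell}$, and so

$$D_j(t)-D_{j-1}(t)\le W\{D_j(t)-D_j(t+1)\}+\zeta, \tag{16}$$

where $W=C(m+\mathcal N)\ell^3\ge1$ and $\zeta=Cm(K_J^3+\chi^2)e^{-\ell}$.

Put $Z(t)=\sum_{j=0}^J2^{-j}D_j(t)$, so that $Z(t_0)\le4\chi^2$. Summing (16) with these weights gives

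$$Z(t+1)\le\Big(1-\frac1{2W}\Big)Z(t)+\frac{2\zeta}{W}.$$

For $T\ge t_0+2W\ell$, it follows that

$$D_J(T)\le2^J(4\chi^2e^{-\ell}+4\zeta).$$

Since $\mathcal N\le m^2$, we have $K_J^2\le C\ell^3m2^J$. Each of $m$, $\chi$, $2^J$ and $1/\eta$ is at most $e^{CL}$. Taking $\ell$ to be a large enough absolute multiple of $L$ therefore gives $D_J(T)\le\eta^2/2$. By Pinsker's inequality,

$$E\,\mathrm{TV}(\mathcal H_{\tau_J}p_T,\bar p)\le\eta/2. \tag{17}$$

It remains to remove the smoothing. Since $\sum_\alpha E_\alpha^2=-(m-1)\mathrm{Id}$, we have $Eh_\tau=e^{-(m-1)\tau/2}\mathrm{Id}$. For every $x$ in the orbit of $x_0$,

$$E\|h_{\tau_J}x-x\|_F^2\le m\tau_J\chi^2=2^{-J}\chi^2\le\eta^2.$$

As $\mathrm{TV}(\varphi_x,\varphi_{x'})\le\frac12\|x-x'\|_F$, this gives $\mathrm{TV}(p_T,\mathcal H_{\tau_J}p_T)\le\eta/2$. Together with (17), we obtain $E\,\mathrm{TV}(p_T,\bar p)\le\eta$, which is the assertion with the planes published.

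The number of steps used so far is $t_0+2W\ell=O((m+\mathcal N)L^4)$. One factor of $L$ comes from bounding each singular vector separately in (10). We now remove it.

**Sharpening the flatness bound.** Flatness entered Lemma 2 only through the row norms in (10). Put $b_a=\min(\xi_a^2,m)$, so that $\sum_ab_a=\mathcal N$ and $b_a\le m$. Redefine $g$ to be flat if

$$\max_i\sum_ab_a(gv_a)_i^2\le C_2(\mathcal N/m+\ell). \tag{18}$$

With this definition, $m\|E_\alpha V\|_F^2+\|E_\alpha x'\|_F^2\le2C_2(\mathcal N/m+\ell)$. Lemmas 2 and 3 then hold with $\omega_\tau^2=C_1(\mathcal N+m\ell)/(m^2\tau)$, by the same proofs.

To verify Lemma 1 for (18), note that the $i$th row of $G_t\cdots G_1$ is distributed as the walk on the sphere started at the $i$th coordinate vector. Use the coupling in Lemma 1. Once every coordinate has been updated, the two copies have the same signs, and so $\|v-w\|^2\le\|\Delta\|_1\le\sqrt m\|\Delta\|$. For $t\ge Cm\ell$ this is at most $1/m$, except with probability $e^{-3\ell}$. Writing the uniform vector $w$ as a normalized Gaussian vector gives the moment bounds $E(\sum_ab_a\langle w,v_a\rangle^2)^j\le m^{-j}E(\sum_ab_aZ_a^2)^j$ for independent standard Gaussian $Z_a$. Hence

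$$E\exp\Big(\tfrac14\sum_ab_a\langle w,v_a\rangle^2\Big)\le\prod_a\Big(1-\frac{b_a}{2m}\Big)^{-1/2}\le e^{\mathcal N/(2m)}. \tag{19}$$

Markov's inequality and a union bound over rows prove Lemma 1 for (18), with $t_0=\lceil Cm\ell\rceil$.

The tail bound (19) also lets us average over the row norms instead of using their maximum. For a plane $\alpha$, put

$$\rho_\alpha(g)=1+\sum_{i\in\alpha}\sum_ab_a(gv_a)_i^2,\qquad \bar\rho=1+\mathcal N/m.$$

The coupling and (19) give $\Pr\{\rho_\alpha>C(\bar\rho+z)\}\le2e^{-z}+2e^{-3\ell}$ for $z\ge0$. For any $g$, the proof of Lemma 2 shows that $\mu$ is holomorphic on the fixed disc $|\theta|\le c$, with $\|\mu(\theta)\|^2\le C|\theta|^2\rho_\alpha/(m\tau)$. Cauchy's estimate on a disc of radius $r\le c$ therefore gives

$$\|\partial_\alpha^aq\|_1\le a!\,r^{-a}\exp\{Cr^2\rho_\alpha/(m\tau)\}. \tag{20}$$

Choose $r=c\{m\tau\ell/(\bar\rho+\ell)\}^{1/2}$. For $g$ satisfying (18), the exponential in (20) is at most $e^{C\ell}$, and so $\|\hat q_j\|_1\le e^{C\ell-|j|/(er)}$. The Gaussian variable in Lemma 2(ii) has variance at most $C(\bar\rho+\ell)/(m\tau)\le C\ell/r^2$.

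Now take $K=\lceil C_3\ell/r\rceil$ with $C_3$ large. The high-frequency sum is at most $CK^2e^{-\ell}$. The ratio of $K^2$ to the variance is at least a large multiple of $\ell$, so (12) holds as well. These were the only uses of the value of $K$ in Lemma 3, so that lemma holds with this smaller $K$. It satisfies

$$m^2\tau K^2\le C\ell\,m(\bar\rho+\ell)\le C(\mathcal N\ell+m\ell^2).$$

Thus (16) holds with $W=C(\mathcal N\ell+m\ell^2)$, and the rest of the argument is unchanged. The number of steps required is

$$t_0+2W\ell\le C(\mathcal NL^2+mL^3)\le C(n+\mathcal N)L^3.\qquad ∎$$

### A.3 Proof of Theorem 3.2

We use Warren's (1968) bound in the form that allows zeros (Pollack and Roy, 1993). For $N\ge v$, a list of $N$ real polynomials of degree at most $k$ in $v$ variables has at most $(CkN/v)^v$ sign patterns.

**Lemma 4.** *Let $n\le S\le2n^2$ and $0<\epsilon<1$. Group the orthogonal matrices of cost at most $S$ by rounding their entries down to multiples of $\epsilon$. There are at most $\exp\{CS\log(n/\epsilon)\}$ classes, and each has Frobenius diameter at most $n\epsilon$.*

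*Proof.* We may take $S$ to be an integer and pad circuits to exactly $S$ nodes. There are at most $S^{3S}$ choices of wiring and outputs. For each choice, the matrix entries are polynomials of degree at most $S$ in at most $2S$ coefficients. The class is determined by the signs of the $O(n^2/\epsilon)$ differences between an entry and a grid point. The sign pattern bound gives the count, and the diameter bound is immediate. ∎

Let the mask have cost at most $S$, where we may assume $S\le2n^2$. Take $\epsilon=1/(4n)$. From each class containing an orthogonal matrix that fixes $\mathbf 1$, choose one such matrix $M'$.

Write the centered data as $X_c=\sum_a\xi_av_aw_a^\top$, now with $v_a\in\mathbb R^n$, and put

$$\widetilde X=\sum_a\frac{\min(\xi_a^2,m)}{\xi_a}\,v_aw_a^\top,\qquad A=X_c\widetilde X^\top.$$

The matrix $A$ is positive semidefinite, with $\mathrm{tr}A=\mathcal N$ and $\|A\|_F^2\le m\mathcal N$. Also $\|\widetilde X\|_F^2\le\mathcal N$. The columns of $M'\widetilde X$ are centered, so

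$$\langle Y,M'\widetilde X\rangle=\mathrm{tr}(M'^\top MA)+\langle U,M'\widetilde X\rangle. \tag{21}$$

Consider the event that (21) exceeds $\mathcal N/2$ for some representative $M'$.

Under the given mask, take $M'$ in the class of $M$. The trace is at least $3\mathcal N/4$. Given $M$, the last term is centered Gaussian with variance at most $\mathcal N$. The event therefore has probability at least $1-e^{-\mathcal N/32}$.

Under the Haar mask, fix $M'$. The trace is linear in $H$, has mean zero on each component of $O(m)$, and has Lipschitz constant at most $\sqrt{m\mathcal N}$ in Frobenius norm. By (9) and Herbst's argument, it is sub-Gaussian with variance parameter $C\mathcal N$. A union bound shows that the event has probability at most $\exp(CS\log n-c'\mathcal N)$ for an absolute $c'>0$. The theorem follows when $c$ is small enough. ∎

### A.4 Proof of Theorem 3.3

Draw the rows $x_i$ independently and uniformly from the ball of radius $\sqrt s$. We may write $Y=M(X+U)$, since this leaves the joint law of $(X,M,Y)$ unchanged. The chain rule and independence of the rows give

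$$I(X;Y\mid M)\le I(X;Y)+I(M;Y\mid X),\qquad I(X;Y)\le\sum_iI(x_i;Y\mid x_{-i}). \tag{22}$$

The ball has volume $(\pi s)^{d/2}/\Gamma(d/2+1)$. The entropy power inequality and Stirling's bound yield

$$I(X;Y\mid M)\ge\frac{nd}2\log\Big(1+\frac{s}{2e\,\Gamma(d/2+1)^{2/d}}\Big)\ge\frac{nd}2\log\Big(1+\frac{\lambda_ds}d\Big). \tag{23}$$

Put $\rho=s/d$. The log likelihood ratio of $N(x_i,\mathrm{Id})$ against $N(0,(1+\rho)\mathrm{Id})$, evaluated at $x_i+u_i$, is

$$\iota_i^*=\kappa+\frac{\|x_i\|^2-s}{2(1+\rho)}+\frac{\langle x_i,u_i\rangle}{1+\rho}-\frac{\rho(\|u_i\|^2-d)}{2(1+\rho)}. \tag{24}$$

Given $x_i$, its mean is at most $\kappa$ and its variance is at most $d\rho/(1+\rho)\le2\kappa$.

Fix $i$ and condition on $x_{-i}$. Let $p(y\mid x_i)$ be the density of the release and $p(y)$ its average over $x_i$. Put $\iota=\log\{p(Y\mid x_i)/p(Y)\}$ and $\mathcal B=\{\iota>\varepsilon+1\}$. Averaging the privacy inequality over the replacement row gives

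$$\Pr(\mathcal B\mid x_i)\le e^{-1}\Pr(\mathcal B\mid x_i)+\delta,$$

so $\Pr(\mathcal B)\le2\delta$.

Let $q(y\mid M)$ be the density of $Y$ given $M$ when the $i$th noisy row is replaced by an $N(0,(1+\rho)\mathrm{Id})$ vector. Then $\iota_i^*=\log\{p(Y\mid x_i,M)/q(Y\mid M)\}$. Integrating over $x_i$ first shows that $Ee^{\iota-\iota_i^*}=1$, and hence $E(\iota-\iota_i^*)_+\le1$. By the Cauchy–Schwarz inequality,

$$E\iota\le\varepsilon+2+E[\iota_i^*;\mathcal B]\le\varepsilon+2+2\delta\kappa+2\sqrt{\delta\kappa}\le\varepsilon+3+3\delta\kappa.$$

This bounds each $I(x_i;Y\mid x_{-i})$. By (22) and (23), $I(M;Y\mid X)$ is at least the right side of the theorem.

It remains to bound $I(M;Y\mid X)$ from above. It is at most $\mathrm{Ent}(M)$. For the cost bound, assume $S\le2n^2$ and apply Lemma 4 with $\epsilon=1/\{n^2(1+s)\}$. If $M'$ is a fixed representative of the class of $M$, then

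$$I(M;Y\mid X)\le\mathrm{Ent}(M')+\tfrac12E\|(M-M')X\|_F^2\le CS\log(n(1+s)).\qquad ∎$$

### A.5 Proof of Theorem 3.4

Put $\eta=\delta/8$. Suppose a release is within total variation distance $\eta$ of the Haar release for every admissible $X$. By Proposition 3.1 it is $(\varepsilon,\delta/2+(1+e^\varepsilon)\eta)$-DP, and hence $(\varepsilon,\delta)$-DP.

Part (a) now follows from Theorem 3.1, because $\mathcal N\le n\min(d,s)$ and $L\le C\log(n/\delta)$.

For (b), concavity gives $\frac d2\log(1+\lambda_ds/d)\ge\lambda_d\kappa\ge\kappa/5$. The right side of Theorem 3.3 is therefore at least $n(0.14\kappa-4)\ge n\kappa/10$. Since $\kappa\ge\min(d,s)/3$ and $s\le n$, the bound follows.

For the lower bound in (c), note that $\kappa\to\infty$ and

$$\frac d2\log(1+\lambda_ds/d)\ge\max\Big\{\lambda_d\kappa,\ \kappa-\tfrac12\log(\pi d)-\tfrac16\Big\}.$$

The first term is $(1-o(1))\kappa$ when $d>\kappa$, and the second is when $d\le\kappa$. Theorem 3.3 gives $\mathrm{Ent}(M)\ge(1-o(1))n\kappa$.

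For the upper bound we use soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). Draw a list of $N$ independent Haar masks, and let the mask be uniform on this list. For fixed $X$, let $\Delta_X$ be the total variation distance of its release from the Haar release, whose density we call $\bar p$.

Under the Haar mask, put $\iota=\log\{p(Y\mid M)/\bar p(Y)\}$. For every $\gamma$,

$$E\Delta_X\le\Pr(\iota>\gamma)+\tfrac12\sqrt{e^\gamma/N}. \tag{25}$$

Indeed, the parts of the conditional densities where $\iota>\gamma$ contribute at most the first term. The average of the remaining parts has variance at most $e^\gamma\bar p(y)^2/N$ at each $y$.

Let $q$ be the density of a matrix with independent $N(0,1+\rho)$ entries. Then $\iota=\sum_i\iota_i^*+\log\{q(Y)/\bar p(Y)\}$, and the last term exceeds $t$ with probability at most $e^{-t}$. For a standard Gaussian $Z$ and $b,z\ge0$, direct integration gives

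$$Ee^{z\{aZ-b(Z^2-1)\}}\le e^{z^2(a^2+2b^2)/2}.$$

By (24), $\sum_i\iota_i^*$ therefore exceeds $n\kappa+2\sqrt{n\kappa t}$ with probability at most $e^{-t}$. Take

$$t=\log(16/\eta),\qquad \gamma=n\kappa+2\sqrt{n\kappa t}+t.$$

If $N\ge16e^\gamma/\eta^2$, then (25) gives $E\Delta_X\le\eta/4$.

Changing one member of the list changes $\Delta_X$ by at most $1/N$. The bounded differences inequality gives $\Pr(\Delta_X>\eta/2)\le e^{-N\eta^2/8}$. The function $X\mapsto\Delta_X$ is $1$-Lipschitz in Frobenius norm, and the admissible data sets have an $\eta/2$-net of size at most $(1+4\sqrt{ns}/\eta)^{nd}$. If also

$$N>8nd\,\eta^{-2}\log(1+4\sqrt{ns}/\eta),$$

then some list has $\Delta_X\le\eta$ for every admissible $X$. The uniform mask on that list is $(\varepsilon,\delta)$-DP and has entropy at most $\log N$.

By (4), $t\le Cn$, $d\le n$ and $s\le n$. Since $\kappa\to\infty$, both conditions on $N$ can be met with $\log N=(1+o(1))n\kappa$. ∎
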